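# A Short Convergence Proof for PFL-DA via a Single Potential Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Many personalized federated learning methods train a shared model and let each client's own model follow it. PFL-DA, due to Shi and Kontar (2023), is one such method. Their main theorem concerns smooth, lower-bounded, possibly nonconvex objectives with bounded gradients, when all clients take exact gradient steps of size $\eta_1/\sqrt t$. It bounds the smallest squared gradient norm over $T$ rounds by $O(\log T/\sqrt T)$ for the shared objective and by $O(\sqrt{\log T}/T^{1/4})$ for the personalized one. We give a short, self-contained proof under the same assumptions. In a suitable norm, an entire communication round is one inexact gradient step on a single function, so one telescoping sum gives both bounds. The proof also removes both logarithms and shows that the two bounds hold at the same round.

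**KEYWORDS**

Bi-level optimization; Federated learning; Nonconvex optimization; Personalization; Potential function

## 1. Introduction

Federated learning (FL) lets devices train a model together while their data stay local. In its basic form, each client takes several gradient steps and a server averages the results (McMahan et al. 2017). When the clients' data differ, one model may not suit them all, and it is natural to personalize some of the parameters.

Shi and Kontar (2023) introduced PFL-DA for clients that differ both in their inputs and in their input–output relationships. At the lower level of this method, private encoders are trained together with a shared decoder. At the upper level, each client trains a personal decoder that is penalized for straying from the shared one. Their Theorem 3.1 gives a convergence rate for each level without convexity.

The analysis meets two obstacles. Clients drift apart between communications, and the upper-level objective changes whenever the lower level moves. The natural response is a two-stage argument. One first telescopes a descent inequality for the lower level. One then uses Cauchy–Schwarz to bound the distance that level travels, and inserts the result into a second descent analysis for the upper level.

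In this article we show that one stage is enough. We give the upper level a small weight $\varepsilon$, *both in the objective and in the norm*. A round of PFL-DA is then a gradient step on the weighted objective, with an error of order $\varepsilon+\eta_t$ in its direction. Our contributions are the following.

- We prove the theorem of Shi and Kontar in its original setting: smooth and lower-bounded objectives, bounded gradients, exact local steps, and full participation. The proof uses the triangle inequality, the mean value theorem, and one algebraic identity. It needs no auxiliary lemma, no virtual iterates, and no restriction on $\eta_1$.
- In that setting we obtain the rates $O(T^{-1/2})$ and $O(T^{-1/4})$ at a common round, with an explicit constant.
- We give an example, with zero penalty and a loss that depends on $T$, that attains both rates.

Section 1.1 reviews earlier work and Section 2 recalls the method. Section 3 contains the theorem, its proof, and the example. Section 4 concludes, and the supplementary materials discuss the bounded-gradient assumption.

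### 1.1. Related Work

**PFL-DA.** The model, the algorithm, and the exponents $1/2$ and $1/4$ are due to Shi and Kontar (2023). Their proof is in an online supplement that we have not seen. Our comparison is therefore with the two-stage argument above, which their notation and rates suggest, and not with the text of that supplement. We know of no other proof of their theorem.

**Local gradient methods.** A standard analysis follows a virtual average of the clients' iterates through every local step (Stich 2019; Yu, Yang, and Zhu 2019). Methods with both shared and private parameters are analyzed by Hanzely, Zhao, and Kolar (2021), Pillutla et al. (2022), and Chen et al. (2023). The lower level of PFL-DA is the FedSim method of Pillutla et al. with exact gradients and full participation. These works allow stochastic gradients, but they minimize one joint objective and do not cover the upper level.

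**Regularized personalization.** The upper level follows the design of Ditto (Li et al. 2021), whose guarantees assume convexity. Xie et al. (2024) obtain nonconvex rates for both the global and the personalized models of a different algorithm, which uses distillation at the server.

**Gradient methods with errors.** Treating a whole pass of small steps as one perturbed gradient step is a classical idea (Mangasarian and Solodov 1994; Bertsekas and Tsitsiklis 2000), and we borrow it. That such a pass costs only a third-order term in the stepsize is familiar from the analysis of random reshuffling (Mishchenko, Khaled, and Richtárik 2020).

**Weighted potentials.** Weighted sums of two objectives are standard in bi-level optimization (Solodov 2007), as are composite Lyapunov functions in control (Saberi and Khalil 1984). Closest in spirit is Cao et al. (2025). For a different bi-level algorithm, they combine two descent inequalities with horizon-dependent weights and obtain stationarity of both levels at one iterate. Our contribution is to pair such a weight with a matching norm, which reduces the whole analysis of PFL-DA to one descent inequality.

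## 2. Model Description

We follow the notation of Shi and Kontar (2023). There are $N$ clients with weights $p_i=1/N$. All parameters lie in Euclidean spaces, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Objectives

Let $F_i(w,\beta_i)$ be the empirical risk of client $i$ with decoder $w$ and encoder $\beta_i$. The lower level minimizes $\sum_i p_iF_i(w,\beta_i)$. At the upper level, client $i$ chooses its personal decoder $\gamma_i$ to minimize

$$
\widetilde F_i(w,\beta_i,\gamma_i)=F_i(\gamma_i,\beta_i)+\lambda_1\|\gamma_i-w\|^2,\qquad \lambda_1\ge 0 .
$$

The penalty has a Hessian of norm $4\lambda_1$. Hence, if $\nabla F_i$ is $L$-Lipschitz, then both $\nabla F_i$ and $\nabla\widetilde F_i$ are $K$-Lipschitz, where

$$
K=L+4\lambda_1 .
$$

### 2.2. Training Algorithm

Round $t=1,2,\dots$ starts from $w_i^{t,0}=w^t$, $\beta_i^{t,0}=\beta_i^t$, and $\gamma_i^{t,0}=\gamma_i^t$. For $q=0,\dots,E-1$, every client computes

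$$
\begin{aligned}
w_i^{t,q+1}&=w_i^{t,q}-\eta_t\nabla_wF_i(w_i^{t,q},\beta_i^{t,q}),\\
\beta_i^{t,q+1}&=\beta_i^{t,q}-\eta_t\nabla_{\beta_i}F_i(w_i^{t,q},\beta_i^{t,q}),\\
\gamma_i^{t,q+1}&=\gamma_i^{t,q}-\eta_t\nabla_{\gamma_i}\widetilde F_i(w^t,\beta_i^t,\gamma_i^{t,q}).
\end{aligned}
\tag{1}
$$

The round ends with

$$
w^{t+1}=\sum_ip_iw_i^{t,E},\qquad \beta_i^{t+1}=\beta_i^{t,E},\qquad \gamma_i^{t+1}=\gamma_i^{t,E}.
\tag{2}
$$

These are Algorithms 1–3 of Shi and Kontar, with an evident misprint in the initialization of $\beta_i^{t,0}$ corrected. We write $\hat w^{t,q}=\sum_ip_iw_i^{t,q}$ only to state their bounds.

## 3. Theoretical Analysis

We first state the result, then prove it, and finally examine an example.

### 3.1. Convergence

Stationarity of the two levels is measured by

$$
\begin{aligned}
A_{t,q}&=\Big\|\sum_ip_i\nabla_wF_i(\hat w^{t,q},\beta_i^{t,q})\Big\|^2+\sum_ip_i\big\|\nabla_{\beta_i}F_i(\hat w^{t,q},\beta_i^{t,q})\big\|^2,\\
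B_{t,q}&=\sum_ip_i\big\|\nabla_{\gamma_i}\widetilde F_i(\hat w^{t,q},\beta_i^{t,q},\gamma_i^{t,q})\big\|^2 .
\end{aligned}
$$

**Theorem 3.1.** Run (1)–(2) with $\eta_t=\eta_1/\sqrt t$ for any $\eta_1>0$. Suppose that:

1. Each $\nabla F_i$ is $L$-Lipschitz.
2. At the points where (1) evaluates $F_i$ or $\widetilde F_i$, the partial gradients of that function in $w$, $\beta_i$, and $\gamma_i$ each have norm at most $G$.
3. The functions $\sum_ip_iF_i$ and $\sum_ip_i\widetilde F_i$ are bounded below by $F^*$ and $\widetilde F^*$, respectively.

Then for every $T\ge1$,

$$
\min_{1\le t\le T}\Big[A_{t,0}+T^{-1/4}B_{t,0}\Big]\le\frac{C}{\sqrt T},
\qquad
C=\frac{2\Delta}{E\eta_1}+576\,(GKE\eta_1)^2+12\,G^2,
\tag{3}
$$

where $\Delta=\sum_ip_i\big[F_i(w^1,\beta_i^1)+\widetilde F_i(w^1,\beta_i^1,\gamma_i^1)\big]-F^*-\widetilde F^*$. In particular, with minima over $1\le t\le T$ and $0\le q\le E-1$,

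$$
\min_{t,q}A_{t,q}\le\frac{C}{\sqrt T},\qquad \min_{t,q}B_{t,q}\le\frac{C}{T^{1/4}} .
\tag{4}
$$

The bounds (4) imply inequalities (6) and (7) of Shi and Kontar, whose right-hand sides are $O(\log T/\sqrt T)$ and $O(\sqrt{\log T}/T^{1/4})$. By (3), a single round satisfies both. The constant has no explicit dependence on $N$ or on the dimension.

The assumptions are theirs, up to the naming of constants, except that we need the gradient bound only along the iterates. This is also the only meaningful reading when $\lambda_1>0$, since $\nabla_w\widetilde F_i=2\lambda_1(w-\gamma_i)$ is unbounded on the whole space. The supplementary materials give a simple sufficient condition.

### 3.2. Proof of Theorem 3.1

Fix $T$ and let $\varepsilon=T^{-1/4}\le1$. Collect the parameters into $z=(w,(\beta_i)_i,(\gamma_i)_i)$, and call $w$, each $\beta_i$, and each $\gamma_i$ a *block*. Define a potential and a norm by

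$$
\Psi(z)=\sum_ip_i\big(F_i+\varepsilon\widetilde F_i\big),\qquad
\|z\|_\varepsilon^2=\|w\|^2+\sum_ip_i\|\beta_i\|^2+\varepsilon\sum_ip_i\|\gamma_i\|^2 .
$$

Since $F_i$ does not depend on $\gamma_i$, the gradient of $\Psi$ for the associated inner product $\langle\cdot,\cdot\rangle_\varepsilon$ is $V+\varepsilon U$, where

$$
V=\Big(\sum_jp_j\nabla_wF_j,\ (\nabla_{\beta_i}F_i)_i,\ (\nabla_{\gamma_i}\widetilde F_i)_i\Big),\qquad
U=\Big(\sum_jp_j\nabla_w\widetilde F_j,\ (\nabla_{\beta_i}\widetilde F_i)_i,\ 0\Big).
$$

Consider round $t$. Put $h_t=E\eta_t$ and $v=V(z^t)$, so that $\|v\|_\varepsilon^2=A_{t,0}+\varepsilon B_{t,0}$. Define $d$ by $z^{t+1}=z^t-h_td$. By the mean value theorem, there is a point $\xi$ on the segment $[z^t,z^{t+1}]$ such that

$$
\Psi(z^{t+1})-\Psi(z^t)=-h_t\langle g,d\rangle_\varepsilon,\qquad g=V(\xi)+\varepsilon U(\xi).
\tag{5}
$$

**Step 1: $d$ and $g$ are both close to $v$.** A local step moves each block by at most $\eta_tG$. So all local iterates, and also $z^{t+1}$ and $\xi$, are within $h_tG$ of $z^t$ in each block. Each $F_i$ and $\widetilde F_i$ involves at most three blocks and has a $K$-Lipschitz gradient. Its partial gradients at these points therefore differ from their values at $z^t$ by at most $\delta=2KGh_t$.

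By (1)–(2), each block of $d$ is an average of such partial gradients, and the same average evaluated at $z^t$ is the corresponding block of $v$. Thus every block of $d-v$ has norm at most $\delta$. Likewise, every block of $V(\xi)-v$ has norm at most $\delta$, and every block of $U(\xi)$ has norm at most $G+\delta$. Hence all blocks of $d-v$ and $g-v$ have norm at most $2\delta+\varepsilon G=G(4Kh_t+\varepsilon)$. The weights in $\|\cdot\|_\varepsilon^2$ sum to at most $3$, so

$$
\|d-v\|_\varepsilon^2+\|g-v\|_\varepsilon^2\le6G^2(4Kh_t+\varepsilon)^2\le192\,G^2K^2h_t^2+12\,G^2\varepsilon^2 .
\tag{6}
$$

**Step 2: Descent.** Expanding the squares verifies the identity

$$
2\langle g,d\rangle_\varepsilon=\|v\|_\varepsilon^2-\|d-v\|_\varepsilon^2-\|g-v\|_\varepsilon^2+\|g+d-v\|_\varepsilon^2 .
$$

Dropping the last term and using (5) and (6) gives

$$
h_t\,(A_{t,0}+\varepsilon B_{t,0})\le2\big[\Psi(z^t)-\Psi(z^{t+1})\big]+192\,G^2K^2h_t^3+12\,G^2\varepsilon^2h_t .
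\tag{7}
$$

**Step 3: Summation.** Sum (7) over $t=1,\dots,T$ and divide by $\sum_th_t\ge h_1\sqrt T$. Assumption 3 and $\varepsilon\le1$ give $\Psi(z^1)-\Psi(z^{T+1})\le\Delta$. Also, $\sum_th_t^3=h_1^3\sum_tt^{-3/2}\le3h_1^3$. Therefore

$$
\min_{1\le t\le T}\big[A_{t,0}+\varepsilon B_{t,0}\big]\le\frac{2\Delta+576\,G^2K^2h_1^3}{h_1\sqrt T}+12\,G^2\varepsilon^2=\frac C{\sqrt T}.
$$

This is (3). Both terms in the bracket are nonnegative, so (4) follows by taking $q=0$. $\blacksquare$

The last display explains the exponent $1/4$. Including the upper level with weight $\varepsilon$ costs $O(\varepsilon^2)$, and $\varepsilon=T^{-1/4}$ is the largest order for which this cost stays within $O(T^{-1/2})$.

### 3.3. Mathematical Proof of Concept

The following example shows that the short argument can be tight. It is not needed for the theorem.

Fix $T$, let $\varepsilon=T^{-1/4}$, and take $N=E=1$, $\eta_1=1/2$, and $\lambda_1=0$. Let $\varphi$ be a fixed smooth function with $\varphi(u)=u$ on $[0,1]$ and with $\varphi,\varphi',\varphi''$ bounded. For a decoder $(s,y)\in\mathbb R^2$ and an encoder $\beta\in\mathbb R$, define

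$$
F_1\big((s,y),\beta\big)=-\varphi(\varepsilon\beta)\cos^2s+\sin(\beta-\sqrt\varepsilon\,y)\sin^2s .
$$

This function and its first two derivatives are bounded uniformly in $T$. The assumptions of Theorem 3.1 thus hold with $L$, $G$, and $\Delta$ bounded independently of $T$.

Start from $w^1=(0,0)$, $\beta^1=0$, and $\gamma^1=(\pi/2,0)$. Put $S_t=\sum_{\tau<t}\eta_\tau$, and note that $S_t\le\sqrt T$ for $t\le T$. We claim that for $t\le T$,

$$
w^t=(0,0),\qquad \beta^t=\varepsilon S_t,\qquad \gamma^t=(\pi/2,\sqrt\varepsilon\,S_t).
$$

Indeed, at such a point $\varepsilon\beta^t\in[0,1]$, and the argument $\beta-\sqrt\varepsilon\,y$ vanishes at $(\gamma^t,\beta^t)$. Moreover, $\partial_sF_1=0$ at $s=0$ and at $s=\pi/2$. Hence

$$
\nabla_wF_1=0,\qquad \nabla_\beta F_1=-\varepsilon,\qquad \nabla_\gamma\widetilde F_1=(0,-\sqrt\varepsilon),
$$

and the claim follows by induction. Consequently $A_{t,0}=T^{-1/2}$ and $B_{t,0}=T^{-1/4}$ at *every* round $t\le T$.

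So neither rate in (4) can be improved if the constant may depend only on $E$, $\eta_1$, and upper bounds for $L$, $G$, $\lambda_1$, and $\Delta$. The example does not rule out faster rates for a fixed $\lambda_1>0$, or for one fixed loss as $T\to\infty$.

## 4. Conclusion

The convergence theorem for PFL-DA follows from one inequality, (7), once the same small weight is placed in the objective and in the norm. Client drift and the moving upper-level objective then become two parts of a single gradient error.

Like the original theorem, our result concerns the best iterate, and it assumes exact gradients, full participation, and bounded gradients. We do not know whether the exponent $1/4$ can be improved for a fixed positive penalty.

## Supplementary Materials

We record a condition on the losses alone that guarantees Assumption 2. It is not used in the proof of Theorem 3.1.

**Proposition S.1.** Suppose that the partial gradients of every $F_i$ have norm at most $G_0$ everywhere. Then the iterates (1)–(2), with $\eta_t=\eta_1/\sqrt t$, satisfy Assumption 2 for some finite $G$ independent of $T$.

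*Proof.* If $\lambda_1=0$, take $G=G_0$. Otherwise it suffices to show that $M=\sup_{i,t,q}\|\gamma_i^{t,q}-w^t\|$ is finite, because then $G=G_0+2\lambda_1M$ works.

Let $R_t=\max_i\|\gamma_i^t-w^t\|$ and $\theta_t=2\lambda_1\eta_t$. For all but finitely many rounds we have $\theta_t\le1$, and in such a round (1) gives

$$
\|\gamma_i^{t,q+1}-w^t\|\le(1-\theta_t)\|\gamma_i^{t,q}-w^t\|+\eta_tG_0 .
$$

We also have $\|w^{t+1}-w^t\|\le E\eta_tG_0$. Thus $R_{t+1}$, and each $\|\gamma_i^{t,q}-w^t\|$ with $1\le q\le E$, is at most

$$
(1-\theta_t)R_t+2E\eta_tG_0=(1-\theta_t)R_t+\theta_t\,\frac{EG_0}{\lambda_1}\le\max\Big\{R_t,\frac{EG_0}{\lambda_1}\Big\}.
$$

By induction these quantities stay bounded, so $M<\infty$. $\blacksquare$
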